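# Certainty from ambiguous data: the exact threshold for a 1/f signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can an observer who sees a fluctuating parameter only up to a periodic ambiguity keep track of the right interpretation for all time? We study a Gaussian signal with a $1/f$ spectrum, drawn from the observer's own prior. It is measured at Poisson times, through noise that leaves its first two harmonics visible. Let $g$ be the dimensionless strength of the prior, normalized so that the associated dissipative particle is predicted to localize at $g=1$. We prove that for $g>4$ the mean square error in the change of the signal over a time $T$ stays bounded, however rare or noisy the measurements are. For $g<4$ it grows like $\log T$, even without noise. In the intermediate phase $2<g<4$ the data remove a fraction of the prior variance that is bounded away from both $0$ and $1$. For $g<2$ and sufficiently rare measurements this fraction tends to zero. The main tool is an exact comparison between the observer and a dissipative particle with one quarter of the friction.

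## 1 Introduction

Suppose that a parameter $\alpha(t)$ and its integer translates all produce the same data. An observer who adopts one interpretation now must decide, at every later time, which interpretation continues it. With a prior that is local in time, the optimal observer switches at random [1].

Atwal and Bialek [2] proposed that a $1/f$ prior can stop the switching, so that certainty appears at a phase transition. They held the true parameter constant and replaced the log-likelihood by its average. The posterior then becomes the path integral of a quantum particle with friction [3]. For a periodic landscape, renormalization arguments [4,5] and simulations [6] place the transition of this particle at $g=1$.

This leaves open what happens when the signal really fluctuates as the prior says and the data are not averaged. The posterior is then a disordered system.

The closest rigorous work is by Garban and Sepúlveda [7]. They show that the planar free field can be recovered from its exact phases at low temperature but not at high temperature, without locating the threshold. Aru and Junnila [8] solve a noiseless continuum version in dimensions two and higher. For the integer-valued analogue of the particle, localization is known at large friction [9] and delocalization at small friction [10].

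The same question arises in weak measurement of a Luttinger liquid with parameter $K=1/g$. A replica calculation finds that measurements are relevant for $K<1/2$ [11]. A recent analysis [12] takes the flow to reach the strong-measurement fixed point throughout that range. It notes that the results of [13] suggest an intermediate fixed point for $1/e<K<1/2$, but reports no numerical evidence for one.

In this paper we prove that, for Poisson sampling with two visible harmonics, the threshold for certainty is exactly $g=4$. It depends on neither the noise level, the sampling rate nor the local part of the prior. The whole interval $2<g<4$ is a phase of partial learning. For rare measurements we also show that its lower edge is exactly $g=2$.

The proof recovers the dissipative particle without any averaging. By discarding data in a suitable random way, the observer can turn the posterior into that of a particle with friction $g/4$. We then prove that this particle localizes whenever its friction exceeds $1$, as predicted in [4,5].

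## 2 Formalism

We measure $\alpha$ in units of the spacing between interpretations and write $e(x)=e^{2\pi i x}$. Measurements are made at the times $t_i$ of a Poisson process of rate $\rho>0$ on $\mathbb R$, independent of $\alpha$. The outcomes $x_i$ are conditionally independent, with a law $P[x|\alpha(t_i)]$ that depends only on $\alpha(t_i)$ modulo $1$. The data are the pairs $(t_i,x_i)$.

We say that *two harmonics are visible* if there are bounded complex functions $f_1,f_2$ with
$$E[f_k(x)\,|\,\alpha]=e(k\alpha),\qquad k=1,2. \tag{1}$$
For example, this holds if $x=\alpha+\text{noise}$ modulo $1$ and the first two Fourier coefficients of the noise are nonzero.

The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Priors

We use the prior of [2]. The value $\alpha(0)$ is uniform on $[0,1)$. The increments are independent of $\alpha(0)$ and are centered Gaussian with spectrum
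$$S(\omega)=\frac1{m\omega^2+2\pi g|\omega|},\qquad m,g>0 .$$
Equivalently, a path $v$ has weight $e^{-\mathcal E(v)/2}$, where
$$\mathcal E(v)=m\int v'(t)^2dt+g\,\mathcal N_{\mathbb R}(v),\qquad \mathcal N_I(v)=\iint_{I\times I}\Big(\frac{v(s)-v(t)}{s-t}\Big)^2ds\,dt .$$
In the notation of [2], $m=1/2D$ and $g=\eta/2\pi$.

The quantity to be learned is $\Delta_T=\alpha(T)-\alpha(0)$. Its prior variance is
$$R_0(T)=\frac{\log T}{\pi^2g}+\text{const}+o(1). \tag{2}$$
We measure success by
$$R(T)=E\,\mathrm{Var}(\Delta_T\,|\,\text{data}),\qquad C_M(T)=E\,\big|E[e(\Delta_T/M)\,|\,\text{data}]\big|^2 .$$
Here $R$ is the least possible mean square error. The quantity $C_M$ applies when $\alpha$ matters only modulo an integer $M\ge2$, so that there are $M$ equally spaced interpretations.

**Theorem 1.** *Let $m,\rho>0$ and $M\ge2$.*

*(a) If $g>4$ and two harmonics are visible, then $\sup_TR(T)<\infty$ and $\inf_TC_M(T)>0$. This remains true if only the data in $[0,T]$ are used.*

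*(b) If $g<4$, then for any measurement law, $R(T)\ge c\log T$ and $C_M(T)\le T^{-c}$ for large $T$.*

*(c) If $g>2$ and two harmonics are visible, then $R(T)\le(1-c)R_0(T)$ for large $T$.*

*(d) If $g<2$, there is $\rho_0(g)>0$ such that $R(T)/R_0(T)\to1$ whenever $\rho m\le\rho_0(g)$, for any measurement law.*

The number $4$ has a simple heuristic origin. Changing the interpretation on an interval of length $L$ adds to the path a function with $\mathcal E\approx4g\log L$, and there are $L^2$ places for its two ends. For the particle, each choice has weight $e^{-\mathcal E/2}=L^{-2g}$, which gives $g=1$. For a real signal, the altered path is more plausible than the true one with probability about $e^{-\mathcal E/8}=L^{-g/2}$, which gives $g=4$.

### 2.2 Mapping to a dissipative particle

Take twice an independent copy of the prior, and reweight its law by $\exp(\lambda\int_0^T\cos2\pi V\,dt)$. Call the resulting path $V$ and its expectation $\langle\cdot\rangle$. This is a particle in a sinusoidal potential, with parameters $m/4$ and $g/4$.

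**Theorem 2.** *Suppose that two harmonics are visible. There is $\lambda>0$, depending only on $\rho$ and the bounds on $f_1,f_2$, such that*
$$R(T)\le\tfrac14\big\langle(V(T)-V(0))^2\big\rangle,\qquad C_M(T)\ge\Big\langle e\Big(\frac{V(T)-V(0)}{2M}\Big)\Big\rangle^2 .$$
*Only the data in $[0,T]$ are needed. The same holds for any continuous prior with centered Gaussian increments and an independent uniform $\alpha(0)$.*

*Proof.* Let $w(x)=1+\epsilon\cos2\pi x$. Then
$$w(a+\tfrac v2-y)\,w(a-\tfrac v2-y)=1+2\epsilon\cos\pi v\,\cos2\pi(a-y)+\tfrac{\epsilon^2}2\big[\cos2\pi v+\cos4\pi(a-y)\big].$$
On the right, replace $\cos2\pi k(a-y)$ by $\mathrm{Re}[f_k(x)e(-ky)]$ and call the result $K(x,v,y)$. Fix $\epsilon>0$ so small that $0\le K\le2$.

The observer draws $V$ independently of everything else. To each measurement in $[0,T]$ the observer attaches a uniform mark $y_i\in[0,1)$, and keeps $(t_i,y_i)$ with probability $K(x_i,V(t_i),y_i)/2$. Let $\Pi$ be the set of points kept. The observer now forgets everything except $\Pi$, including $V$. This cannot decrease $R$ or increase $C_M$.

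Put $X=\alpha+V/2$ and $X'=\alpha-V/2$, each regarded modulo integer constants. Before the reweighting, $X$ and $X'$ are independent with a common law $P_0$. Indeed, their increments are the sum and difference of two independent, identically distributed Gaussian processes, and their initial values are uniform on the two-dimensional torus.

By (1), given $\alpha$ and $V$ the set $\Pi$ is a Poisson process with intensity $\frac\rho2w(X(t)-y)\,w(X'(t)-y)$. The total mass of this intensity is
$$\frac{\rho T}2+\frac{\rho\epsilon^2}4\int_0^T\cos2\pi V\,dt .$$
Choose $\lambda=\rho\epsilon^2/4$. The exponential factor in the Poisson density then cancels the reweighting of $V$. Relative to a Poisson process of constant intensity $\rho/2$, the joint law of $(X,X',\Pi)$ is proportional to
$$P_0(dX)\prod_{(t,y)\in\Pi}w(X(t)-y)\;\times\;P_0(dX')\prod_{(t,y)\in\Pi}w(X'(t)-y).$$
Thus $X$ and $X'$ are independent and identically distributed given $\Pi$.

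Since $\alpha=(X+X')/2$ and $V=X-X'$,
$$\mathrm{Var}(\Delta_T|\Pi)=\tfrac14E[(V(T)-V(0))^2|\Pi].$$
Next let $\chi=E[e((X(T)-X(0))/2M)|\Pi]$. Then $E[e(\Delta_T/M)|\Pi]=\chi^2$, while $E[e((V(T)-V(0))/2M)|\Pi]=|\chi|^2$. The second bound follows from $E|\chi|^4\ge(E|\chi|^2)^2$. ∎

Separating two replicas into their mean and their difference is standard [11]. The new point is that the mean can be taken to be the true signal, while the observer supplies the difference.

### 2.3 g > 4: One interpretation for all time

**Theorem 3.** *Let $\gamma>1$ and $\mu,\lambda>0$. Let $V$ have the law of Section 2.1 with $(\mu,\gamma)$ in place of $(m,g)$, reweighted by $\exp(\lambda\int_0^T\cos2\pi V\,dt)$. Then $\langle(V(T)-V(0))^2\rangle$ is bounded in $T$.*

Theorem 1(a) follows from Theorems 2 and 3 with $\gamma=g/4$, using Lemma 1(iv) below for $C_M$.

The proof has three stages after some correlation inequalities. We show that a shallow potential remains visible at large scales, then that it makes the path flat, and finally that departures from flatness are summable over scales.

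#### Correlation inequalities

A *particle* is a measure on paths, over finitely many bounded intervals, with weight
$$\exp\Big[-\tfrac12\mathcal E(V)+\int\lambda(t)\cos2\pi V(t)\,dt\Big].$$
Here $\lambda\ge0$ is bounded, and $\mathcal E$ is the Cameron–Martin form of a centered Gaussian measure on $L^2$. Additive constants on which $\mathcal E$ vanishes are uniform modulo $1$.

One particle is *weaker* than another if its $\mathcal E$ and $\lambda$ are no larger. A particle on a smaller set is compared after adding an independent piece on the remainder. The *box* $I$ is the particle with $\mathcal E=\mu\int_Iv'^2+\gamma\mathcal N_I$ and constant $\lambda$. The box $[0,T]$ is weaker than the particle of Theorem 3. We write $V(\xi)=\int V\xi$.

**Lemma 1.** *Let $\langle\cdot\rangle'$ be weaker than $\langle\cdot\rangle$. For observables invariant under integer shifts of the free constants of the weaker particle:*

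*(i) $\langle e(V(\xi))\rangle\ge\langle e(V(\xi))\rangle'\ge0$ and $\langle V(\xi)^2\rangle\le\langle V(\xi)^2\rangle'$.*

*(ii) $\langle e^{V(\xi)}\rangle$ is at most its Gaussian value at $\lambda=0$.*

*(iii) If $\Psi=\sum_j\kappa_j(1-\cos2\pi V(\xi_j))$ with $\kappa_j\ge0$, then $\langle e^\Psi\rangle\le\langle e^\Psi\rangle'/\langle e^{-\Psi}\rangle'$.*

*(iv) $\langle e(V(\xi))\rangle\ge\exp(-2\pi^2\langle V(\xi)^2\rangle)$.*

These are versions of known inequalities [14–17], and we recall the argument.

*Proof.* Add $\epsilon\int V^2$ to all forms and let $\epsilon\to0$ at the end. Take independent paths $V,V'$ with the same Gaussian part. Let their exponents contain terms $J_j\cos V(\zeta_j)$ and $J_j'\cos V'(\zeta_j)$, with $|J_j'|\le J_j$.

Write $V=U-U'$ and $V'=U+U'$. Under the Gaussian part, $U$ and $U'$ are independent and identically distributed. Moreover,
$$J\cos V(\zeta)+J'\cos V'(\zeta)=(J+J')\cos U(\zeta)\cos U'(\zeta)+(J-J')\sin U(\zeta)\sin U'(\zeta).$$
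Expanding the exponential shows that $(F,G)\mapsto E[F(U)G(U')]$ is a symmetric positive semidefinite form.

Let $O$ be $\cos V(\zeta)$, $-V(\zeta)^2$ or $-\cosh V(\zeta)$. In each case $O(V)-O(V')=F(U)F(U')$ for a real $F$. Hence $\langle O\rangle_J\ge\langle O\rangle_{J'}$. Taking $J'=J$ shows that any two such observables are positively correlated.

One passes from a weaker to a stronger particle by adding positive multiples of the first two kinds of $O$ to the exponent. A general increase of $\mathcal E$ is a monotone limit of increases of finite rank. This proves (i) and (ii).

When such an $O$ is added, the derivative of $\log(\langle e^\Psi\rangle/\langle e^{-\Psi}\rangle)$ has the form $\langle O\rangle_{J'}-\langle O\rangle_J\le0$. Since $\langle e^{-\Psi}\rangle\le1$, this gives (iii).

Finally, apply Cauchy–Schwarz to $F=\cos4\pi U(\xi)$ and $G=1$. It gives $\langle e(V(\xi))\rangle^4\le\langle e(2V(\xi))\rangle$. Iterating from $2^{-k}\xi$ and letting $k\to\infty$ gives (iv). ∎

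We will also use a consequence of Jensen's inequality. If $I$ is cut into $b$ equal pieces $I_i$, on which $v$ has means $c_i$, then
$$\mathcal N_I(v)\ge\sum_i\mathcal N_{I_i}(v)+q_b(c),\qquad q_b(c)=\sum_{i\ne j}\frac{(c_i-c_j)^2}{(|i-j|+1)^2}. \tag{3}$$
For a vector cut into $b$ blocks of length $r$, the same holds with $q_{rb}$ and $q_r$ in place of $\mathcal N_I$ and $\mathcal N_{I_i}$.

#### The potential survives

**Lemma 2.** *For $\gamma>1$ there is $c_0(\gamma)>0$ with the following property. For any $\mu,\lambda>0$ and all large $L$, the mean $\bar V$ of the box $[0,L]$ satisfies $\langle e(\bar V)\rangle\ge c_0$.*

*Proof.* Let $\zeta\in\mathbb R^b$ be Gaussian with $\sum\zeta_i=0$ and weight $e^{-\gamma q_b/2}$. Put $v_b=b^{-1}\sum E\zeta_i^2$. We first show that $b\,e^{-2\pi^2v_b}\ge4$ for some $b$.

On the infinite chain, $q$ has symbol $\hat q(\omega)=\sum_{k\neq0}2(1-\cos k\omega)/(|k|+1)^2\sim2\pi|\omega|$. So the mean square deviation from the block mean, within a block of length $r$, is
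$$\sigma_r^2=(1+o(1))\frac{\log r}{2\pi^2\gamma}.$$

In a finite chain the same quantity is at most $\sigma_r^2+o(1)$, as the distance from the block to both ends grows. To see this, write the variance of a functional $f$ as $\sup f(c)^2/\gamma q(c)$. Take a pointwise limit of normalized maximizers, and bound the limit by Cauchy–Schwarz in Fourier space.

By (3), the block means fluctuate no more than they would under $e^{-\gamma q_b/2}$. Hence $v_{rb}\le v_b+\sigma_r^2+o(1)$ as $b\to\infty$, and so $v_{r^k}\le k(\sigma_r^2+o(1))$. Since $\gamma>1$, we may take $b=r^k$ with first $r$ and then $k$ large. Fix this $b$. By convexity, the numbers $\theta_n=\sum_ie^{-2\pi^2n^2E\zeta_i^2}$ satisfy $\theta_1\ge4$.

Write $L=\ell b^k$ with $1\le\ell<b$. Applying (3) $k$ times gives a weaker, hierarchical particle. It consists of boxes of length $\ell$, coupled by $\gamma q_b$ at every level. We also lower $\lambda$ to some $\lambda'\le\lambda$.

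Let $w(x)=1+2\sum_{n\ge1}a_n\cos2\pi nx$, with $a_n\ge0$, be the density of the mean modulo $1$ at some level. At the next level the density is proportional to $E\prod_iw(x+\zeta_i)$. Thus, if $A=\sum a_n\le1$, the new coefficients satisfy
$$\sum_n|a_n'-\theta_na_n|\le CA^2 .$$
We have $\theta_n\le\theta_2<\theta_1$ for $n\ge2$. So there is $c_0>0$ such that $A\le2a_1$ and $a_1\le c_0$ together imply $A'\le2a_1'$ and $a_1'\ge2a_1$.

At level zero, $a_1$ is of order $\lambda'$ and $A-a_1=O(\lambda'^2)$, uniformly in $\ell$. Therefore, for a fixed small $\lambda'$ and all large $k$, the coefficient $a_1$ exceeds $c_0$ at some level up to $k$. Decrease $\lambda'$ until the maximum of $a_1$ over these levels equals $c_0$. Since $a_1$ then at least doubles at every step, the maximum is attained at level $k$. Lemma 1(i) completes the proof. ∎

#### The path becomes flat

**Lemma 3.** *Let $\gamma>1$ and $\mu,\lambda,\epsilon>0$. Let $h\in L^2[0,1]$ have integral zero, and put $h_L(t)=h(t/L)/L$. There is $N$ such that, for all $L\ge N$, the box $[-NL,NL]$ satisfies $\langle V(h_L)^2\rangle\le\epsilon$.*

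We will construct a scaling limit that is covariant under changes of the time coordinate. Such states are very rigid, as is familiar in boundary conformal field theory [18].

*Proof.* Assume $\|h\|_2\le1$ and suppose the claim fails. Fix $1<\gamma_0<\gamma_1<\gamma$. By Lemma 1(i) we can choose $L_n$ with two properties:

- The box $[-3e^{2n}L_n,3e^{2n}L_n]$ has $\langle V(h_{L_n})^2\rangle>\epsilon$.
- Lemma 2 applies to the box $[0,L_n]$ with parameters $(\mu e^{-n},\gamma_0,\lambda e^{-n})$.

For $0\le s\le n$, let $P_{n,s}$ be the box $[-e^{n+s}L_n,e^{n+s}L_n]$ with parameters
$$\mu e^{s-n},\qquad\gamma(s)=\gamma_0+(\gamma_1-\gamma_0)s/n,\qquad\lambda e^{s-n}.$$
These particles become stronger as $s$ increases.

*Step 1: a limit insensitive to the parameters.* Substitute $t=-L_n\cot(\theta/2)$. The interval becomes the circle minus a gap of length $O(e^{-n})$ around $\theta=0$. The kernel of $\mathcal N$ becomes $|e^{i\theta}-e^{i\theta'}|^{-2}$. Extend $V$ across the gap by its mean in $\theta$, and write the result as
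$$W=w_0+W^\circ,\qquad W^\circ=\sum_{k\ne0}w_ke^{ik\theta},\qquad w_0\in\mathbb R/\mathbb Z .$$

The kernel is bounded below, so $\|W^\circ\|_2^2\le C\mathcal N(V)$. Lemma 1(ii), followed by an average over a Gaussian $\xi$, gives
$$\langle e^{W^\circ(\xi)}\rangle\le e^{C\|\xi\|_2^2},\qquad\big\langle\exp\big(c\|W^\circ\|_{H^{-3/4}}^2\big)\big\rangle\le C. \tag{4}$$
Hence the laws are tight on $\mathbb R/\mathbb Z\times H^{-1}$, and convergence in law extends to test functions in $L^2$.

Choose smooth functions $\xi_j$ that are supported away from $0$, have integer integral, and are dense among all $L^2$ functions with integer integral. By (4), the numbers $\langle e(W(\xi_j))\rangle$ determine any limit law.

Let $\Phi_n(s)=\sum2^{-j}\langle e(W(\xi_j))\rangle_{n,s}$, summed over those $j\ge1$ for which $\xi_j$ is supported in the arc of $P_{n,0}$. This function increases with $s$ and takes values in $[0,1]$. So there are $s_n$ with
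$$\Phi_n(s_n+\sqrt n)-\Phi_n(s_n-\sqrt n)\to0 .$$
Pass to a subsequence along which $\gamma(s_n)\to\gamma_*$ and $P_{n,s_n}\to\nu$. By Lemma 1(i), every sequence of particles lying between $P_{n,s_n-\sqrt n}$ and $P_{n,s_n+\sqrt n}$ also converges to $\nu$.

*Step 2: change of coordinate.* Let $u$ be a real trigonometric polynomial with $u(0)=0$, and let $\psi$ be its flow at a small time $\tau$. If $V$ has law $P_{n,s_n}$, then $V\circ\psi$ is again a particle. In the coordinate $t$, the derivative of $\psi$ is bounded above and below, uniformly in $n$. So the endpoints and the local coefficients $\mu$ and $\lambda$ change only by bounded factors.

The kernel of $\mathcal N$ changes by the addition of
$$k_\psi(\theta,\theta')=\partial_\theta\partial_{\theta'}\log\frac{\sin((\psi(\theta)-\psi(\theta'))/2)}{\sin((\theta-\theta')/2)} .$$
This function is smooth, is $O(\tau)$ with all its derivatives, and has integral zero in each variable. Its contribution to $\mathcal N$ therefore equals $Q_\psi(W)=-2\iint k_\psi W^\circ W^\circ$, up to an error of at most $Ce^{-n}\mathcal N$ caused by the gap. For large $n$ this error is smaller than $(\gamma_1-\gamma_0)n^{-1/2}\mathcal N$.

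Thus the law of $V\circ\psi$ is that of a particle between $P_{n,s_n-\sqrt n}$ and $P_{n,s_n+\sqrt n}$, reweighted by $e^{-\gamma(s_n)Q_\psi/2}$. For small $\tau$, (4) lets us pass to the limit:
$$E_\nu F(W\circ\psi)=E_\nu\big[F(W)e^{-\gamma_*Q_\psi/2}\big]\Big/E_\nu e^{-\gamma_*Q_\psi/2}. \tag{5}$$

Put $G=4\pi^2\gamma_*$ and $\mathcal S=G\sum_{k\ge1}kw_kw_{-k}$. For smooth $W$ this is $\gamma_*\mathcal N/2$ on the full circle, so $\gamma_*Q_\psi/2=\mathcal S(W\circ\psi^{-1})-\mathcal S(W)$. Let $D_u$ denote differentiation in the direction $uW'$, and define
$$\mathcal L_uF=D_uF-(D_u\mathcal S)F .$$
After cancellation, $D_u\mathcal S$ is a polynomial in finitely many $w_k$.

Let $F$ be a polynomial in the $w_k$ with $k\neq0$, possibly multiplied by $e(w_0)$. Differentiating (5) at $\tau=0$, which (4) permits, gives
$$E_\nu\mathcal L_uF=\kappa(u)\,E_\nu F,\qquad\kappa(u)=E_\nu\mathcal L_u1 .$$
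This extends linearly to complex $u$.

The commutator of $\mathcal L_u$ and $\mathcal L_v$ is $\mathcal L_{[u,v]}$ up to sign, so $\kappa$ vanishes on brackets. With $z=e^{i\theta}$, the brackets of the fields $(z-1)z^a\partial_z$, $a\in\mathbb Z$, span all trigonometric fields with a double zero at $\theta=0$. The remaining direction is $u=\sin\theta$. It generates Möbius maps, for which $k_\psi=0$. Hence $\kappa=0$, and
$$E_\nu\mathcal L_uF=0\quad\text{whenever }u(0)=0. \tag{6}$$

*Step 3: solving (6).* Consider the space of functions $e(w_0)P$, with $P$ a polynomial in the other modes. For $k\in\mathbb Z$ define
$$p_k=\frac{\partial}{\partial w_k}-G|k|w_{-k},\qquad a_k=\frac{p_k+Gkw_{-k}}{i\sqrt{2G}},\qquad\bar a_k=\frac{p_{-k}+Gkw_k}{i\sqrt{2G}} .$$
Then $[a_k,a_l]=[\bar a_k,\bar a_l]=k\delta_{k+l,0}$, and the two families commute. For $k>0$ both operators annihilate $e(w_0)$, and $a_0=\bar a_0=(2\gamma_*)^{-1/2}$. Our space is therefore a tensor product of two Fock spaces.

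The normally ordered operators $L_l=\frac12\sum_j:\!a_{l+j}a_{-j}\!:$, and likewise $\bar L_l$, give Virasoro representations with central charge $1$ and highest weight $1/(4\gamma_*)$. Substitution gives
$$\mathcal L_{e^{il\theta}}=i\sum_jjw_jp_{j+l}=i(L_l-\bar L_{-l}),$$
where the terms $j$ and $-j-l$ are summed together.

We use one published result. By the Kac determinant formula, the Verma module of central charge $1$ is irreducible unless its highest weight is $j^2/4$ for an integer $j$ [19, Lecture 8]. Here the weight lies strictly between $0$ and $1/4$. The Verma module therefore embeds in the Fock space, and it fills that space because the dimensions agree at each level. So our whole space is generated from $e(w_0)$ by the operators $L_{-l}$ and $\bar L_{-l}$ with $l>0$.

By (6), $E_\nu$ vanishes on the range of $L_l-\bar L_{-l}-L_0+\bar L_0$ for every $l$. Under $E_\nu$, a leading $L_{-l}$ or $\bar L_{-l}$ can thus be replaced by operators that do not raise the total level. By induction on the level, a solution of (6) is determined by its value on $e(w_0)$.

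Evaluation at $W=0$ is one solution. Consequently
$$E_\nu[e(w_0)P]=\beta P(0),\qquad\beta=E_\nu e(w_0).$$
By (4) we may sum the exponential series and then approximate in $L^2$. This gives
$$E_\nu\,e(W(\xi))=\beta\quad\text{for every }\xi\in L^2\text{ with }\textstyle\int\xi=1. \tag{7}$$
The mean $\bar V$ over $[0,L_n]$ corresponds to one fixed such $\xi$. Hence $\beta\ge c_0=c_0(\gamma_0)$.

*Step 4: the contradiction.* Fix $K$. Let $Q=\sum_{j=1}^KV(h_{L_n}(\cdot-jL_n))^2$ and $\delta=\gamma-\gamma_1$. The function $e^{-\delta Q}$ is a Gaussian average of terms $e(V(\xi))$ with $\int\xi=0$. So by (7),
$$\liminf_n\langle e^{-\delta Q}\rangle_{n,s_n}\ge\lim_n\langle e(\bar V)e^{-\delta Q}\rangle_{n,s_n}=\beta\ge c_0 .$$

On the other hand, $2Q\le\mathcal N$. So $P_{n,s_n}$ reweighted by $e^{-\delta Q}$ is weaker than the original box of half-length $3e^{2n}L_n$ centered at any $jL_n$, $j\le K$. The mean of $Q$ under the reweighted law therefore exceeds $K\epsilon$. Jensen's inequality under that law gives $\langle e^{-\delta Q}\rangle_{n,s_n}\le e^{-\delta K\epsilon}$. For large $K$ the two bounds are incompatible. ∎

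#### Bad intervals are jointly rare

From now on $V$ is the particle of Theorem 3. Call an interval *$\epsilon$-good* if the means of $V$ over its two halves lie within $\epsilon$ of the same integer. Otherwise call it *$\epsilon$-bad*.

**Lemma 4.** *For all $\epsilon,\delta>0$ there is $N$, independent of $T$, with the following property. Let $B_1,\dots,B_n\subset[0,T]$ be disjoint intervals, with $|B_i|\ge N$ and with $B_i$ at distance at least $N|B_i|$ from $0$ and $T$. Then the probability that all of them are $\epsilon$-bad is at most $\delta^n$.*

*Proof.* Let $Q_K(B)$ be $q_K$ evaluated on the means of $V$ over $K$ equal pieces of $B$. Put $\sigma=(\gamma-1)/4$. We choose constants in the order $E_0,f,K',\kappa,K,N$.

*Large energy is unlikely.* By (3), the particle reweighted by $\exp(\sigma\sum_BQ_K(B))$ is still stronger than the box $[0,T]$ with friction $\gamma-2\sigma>1$. By Lemma 3, each $\sigma Q_K(B)$ has mean at most $1$ under this law, once $N$ is large depending on $K$. Jensen's inequality under the reweighted law gives $\langle\exp(\sigma\sum Q_K)\rangle\le e^n$. So there is $E_0$, independent of $K$, such that
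$$\Pr\Big(\sum_BQ_K(B)>E_0n\Big)\le(\delta/2)^n. \tag{8}$$

*A bad interval of bounded energy leaves the integers.* There is $f>0$ such that the following holds for every large power of two $K$. If $B$ is $\epsilon$-bad and $Q_K(B)\le2E_0$, then its $K$ means satisfy
$$K^{-1}\sum_i(1-\cos2\pi c_i)\ge f. \tag{9}$$
Suppose not, and view the counterexamples as step functions on $[0,1]$. By (3), their squared $L^2$ distance from their averages over $2^j$ blocks is $O(2^{-j})$. So, after integer shifts, a subsequence converges in $L^2$.

The limit $v$ is integer valued and not constant, and $\mathcal N(v)<\infty$ by Fatou's lemma. But such a function has
$$\int(v(t+r)-v(t))^2dt\ge\int|v(t+r)-v(t)|\,dt\ge cr$$
for small $r$. This forces $\mathcal N(v)=\infty$, a contradiction.

*Many boxes together find the integers.* Take $K'$ independent long boxes of equal length, with means $z_j$. Reweight them by $\exp(-\sum(z_j-\bar z)^2)$, where $\bar z$ is the average of the $z_j$. This weight is proportional to $\int dy\,\exp(-\sum(z_j-y)^2)$. The auxiliary variable $y$ is $\bar z$ plus an independent Gaussian. Modulo $1$ its density is proportional to $w(y)^{K'}$, where
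$$w(y)=1+2\sum_{k\ge1}e^{-\pi^2k^2}\langle e(kz_1)\rangle\cos2\pi ky$$
and the expectations refer to a single box.

The function $w$ lies in $[\frac12,2]$ and has a uniformly bounded second derivative. By Lemmas 1(i) and 2, $w(0)-w(y)\ge2c_0e^{-\pi^2}(1-\cos2\pi y)$. So $y$ concentrates at $0$ as $K'$ grows, uniformly over long boxes. Fix $K'$ such that
$$\langle1-\cos2\pi\bar z\rangle\le f/12. \tag{10}$$

*Conclusion.* Cut each $B$ into $K$ pieces with means $c_i$, and each piece into $K'$ parts with means $c_{ij}$. Put
$$\Psi=K^{-1}\sum_{B,i}(1-\cos2\pi c_i),\qquad\Theta=\sum_{B,i,j}(c_{ij}-c_i)^2 .$$
Suppose that all the intervals are bad and that $\sum Q_{KK'}\le E_0n$. Then (3) gives $\Theta\le K'E_0n$. It also shows that at least half of the intervals have $Q_K\le2E_0$, so $\Psi\ge fn/2$ by (9). The probability of this event is at most
$$e^{K'E_0n-\kappa fn/2}\langle e^{\kappa\Psi-\Theta}\rangle\le e^{K'E_0n-\kappa fn/2}\langle e^{\kappa\Psi}\rangle_\Theta ,$$
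where $\langle\cdot\rangle_\Theta$ denotes the law reweighted by $e^{-\Theta}$.

That law is stronger than a product of $Kn$ independent systems of the kind in (10). Take $K\ge2\kappa$. A random variable $x\in[0,1]$ satisfies $Ee^x/Ee^{-x}\le e^{3Ex}$, so Lemma 1(iii) gives $\langle e^{\kappa\Psi}\rangle_\Theta\le e^{\kappa fn/4}$. Choose $\kappa$ with $e^{K'E_0-\kappa f/4}\le\delta/2$, and add (8) at resolution $KK'$. ∎

#### Summing over scales

*Proof of Theorem 3.* We use a multiscale energy–entropy argument in the spirit of [9]. Fix $0<\epsilon<1/4$ with $\gamma(1-4\epsilon)^2>1$, and then a large integer $b$. Choose $\delta$ with $8b^2\delta^\epsilon\le1/b$, and take $N$ from Lemma 4. We claim that for some $\theta>0$,
$$\Pr\big([x_0-\ell,x_0+\ell]\text{ is }2\epsilon\text{-bad}\big)\le C\ell^{-\theta}\qquad\text{if }10\ell\le x_0\le T-10\ell. \tag{11}$$

Let $\ell_j=\ell b^{-j}$, and let $k$ be the last level with $\ell_k\ge N$. We may assume that $k$ is large. The cells of level $j$ are those of the grid $x_0+\ell_j\mathbb Z$. Write $B_j(x)=[x-\ell_j,x+\ell_j]$.

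If $B_j(x_j)$ is $2\epsilon$-bad, then so is $B_{j+1}(x_{j+1})$ for some interior grid point $x_{j+1}$ of the next level. Otherwise all its subcells would have means within $2\epsilon$ of one integer. So the event in (11) produces a chain $x_0,\dots,x_k$, and there are at most $(2b)^k$ possible chains.

Call level $j\ge1$ *clean* if all the side intervals $B_j(x_j+i\ell_j)$ with $10\le|i|\le2b$ are $\epsilon$-good. These intervals lie at distances between $7\ell_j$ and $3\ell_{j-1}$ from $x_k$, so side intervals of different levels are disjoint. They satisfy the hypotheses of Lemma 4 once $j$ exceeds a constant $j_0$. The probability that some chain has at least $\epsilon k$ unclean levels $j>j_0$ is therefore at most
$$(2b)^k(4b)^k\delta^{\epsilon k}\le b^{-k}.$$

At a clean level, let $c_{\pm i}$ be the mean over the $i$th cell to the right or left of $x_j$. For $10\le i\le2b$ these means are within $\epsilon$ of integers $n_\pm$. There are two cases.

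- If $n_+\ne n_-$, define $V(\xi_j)=\pm\sum_{i=10}^b(c_i-c_{-i})/(i-\frac12)$.
- If $n_+=n_-$, then one half of $B_{j-1}(x_{j-1})$ has a mean more than $2\epsilon$ away from $n_+$. So one of the 18 central cells has $|c_i-n_+|>\epsilon b/18$. Define $V(\xi_j)=\pm(c_i-c_{10})$.

In either case, for large $b$ and the right sign, $V(\xi_j)\ge(1-2\epsilon)(\log b-3)$. Put $\xi_j=0$ at unclean levels, and let $\xi=\sum\xi_j$. There are at most $(78b)^k$ possible functions $\xi$. If fewer than $\epsilon k$ levels $j>j_0$ are unclean, then
$$V(\xi)\ge(1-4\epsilon)\,k\log b. \tag{12}$$

Let $\varphi(x)=\min(|x|,1/|x|)$. For $0<x<2\pi$ we have $\sum_{i\ge1}\sin((i-\frac12)x)/(i-\frac12)=\pi/2$, and the partial sums are uniformly bounded. For $x\le1$ the tail beyond $b$ is $O(1/bx)$. It follows that, with $C$ independent of $b$,
$$|\hat\xi_j(\omega)|\le\pi\,\mathbf 1\{\ell_{j-1}^{-1}\le|\omega|<\ell_j^{-1}\}+C\varphi(\omega\ell_j)+C\varphi(\omega\ell_{j-1}).$$
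The sum $\sum_j\varphi(\omega\ell_j)$ is bounded. So the Gaussian variance of $V(\xi)$ is at most
$$\int\frac{d\omega}{2\pi}\frac{|\hat\xi(\omega)|^2}{2\pi\gamma|\omega|}\le\frac{k(\log b+C)}{2\gamma}.$$
By Lemma 1(ii), the probability that (12) holds for some $\xi$ is at most
$$(78b)^k\exp\Big(-\gamma(1-4\epsilon)^2\frac{k\log^2b}{\log b+C}\Big).$$
For large $b$ this is exponentially small in $k$, which proves (11).

To finish, join $0$ to $T$ by a sequence of intervals with these properties:

- Their lengths are powers of two, with a bounded number of each length.
- The first and last have unit length and lie within a bounded distance of $0$ and $T$.
- Each is at least $20$ times its length away from $0$ and $T$.
- Two consecutive intervals are either adjacent and of equal length, or one is half of the other.

Round each mean to the nearest integer. By (11), two consecutive integers at scale $\ell$ differ with probability at most $C\ell^{-\theta}$. By Lemma 1(ii) their difference has a bounded fourth moment. Its $L^2$ norm is therefore at most $C\ell^{-\theta/4}$, which is summable over scales. Lemma 1(ii) also bounds in $L^2$ the distances from $V(0)$ and $V(T)$ to the first and last integers. ∎

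### 2.4 g < 4: Switching on every time scale

We now prove Theorem 1(b). We may give the observer the exact values $\alpha(t_i)$ modulo $1$.

Let $\mathcal H$ be the Hilbert space of functions on the upper half-plane, modulo constants, with norm
$$\|H\|^2=m\int_{\mathbb R}(\partial_tH)^2dt+2\pi g\iint|\nabla H|^2 .$$
Minimizing over extensions of a boundary function gives the form $\mathcal E$ of the prior. So the increments of $\alpha$ are those of the boundary values of the standard Gaussian on $\mathcal H$. Orthogonal subspaces give independent summands of $\alpha$. However their additive constants are fixed, the remaining constant is independent and uniform modulo $1$. Revealing a summand can only help the observer.

*One scale.* Let $L$ be a large power of $10$. Consider integer pairs $p=(x,y)\in[L,2L]\times[-2L,-L]$. Call $p$ *allowed* if no sampling time is within distance $1$ of $x$ or $y$. With probability at least $1/2$ there are at least $cL^2$ allowed pairs, and these events are independent for different $L$. Fix sampling times for which this happens.

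For each pair $p$ choose a function $H_p$ as follows:

- It equals $1$ for $|z|\le L/2$ and $0$ for $|z|\ge3L$.
- On the real axis it equals $1$ on $[y+1,x-1]$ and $0$ outside $[y,x]$.
- Within distance $L/4$ of $x$ it equals $\min(|z-x|,1)\arg(z-x)/\pi$, and near $y$ it is the mirror image of this.
- Elsewhere its gradient is $O(1/L)$.

Integration in polar coordinates gives
$$(H_p,H_{p'})=2g\log\frac L{1+|x-x'|}+2g\log\frac L{1+|y-y'|}+O(1). \tag{13}$$
Let $\mathcal H_L$ be the span of the $H_p$. These spaces are orthogonal for different $L$, because the gradients have disjoint supports.

Let $Y$ be a standard Gaussian in $\mathcal H_L$, and let $p$ be an independent uniform allowed pair. Set $X^\pm=Y\pm H_p/2$. These two paths agree modulo $1$ at all sampling times, but differ by $1$ at the origin. The density of $X^+$ relative to the standard Gaussian is
$$\Lambda(X)=\operatorname*{avg}_{p'\text{ allowed}}\Lambda_{p'}(X),\qquad\Lambda_{p'}(X)=\exp\big(\tfrac12(H_{p'},X)-\tfrac18\|H_{p'}\|^2\big).$$
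We show that $\Lambda(X^+)$ is bounded in probability, uniformly in $L$. The truncation used is the familiar one for multiplicative chaos [20].

Fix $p$. For integers $i,i'\ge0$, consider the rectangle of pairs $p'$ with
$$1+|x-x'|\le2Le^{-i},\qquad1+|y-y'|\le2Le^{-i'},$$
whenever it is not empty. Put $n=i+i'$, and let $\bar H$ be the average of $H_{p'}$ over the rectangle. By (13), $\|\bar H\|^2=2gn+O(1)$, and $(\bar H,H_{p'})\ge2gn-C$ for every $p'$ in the rectangle. Hence
$$E\big[\Lambda_{p'}(Y)e^{-(\bar H,Y)/2}\big]=e^{-(\bar H,H_{p'})/4+\|\bar H\|^2/8}\le Ce^{-gn/4}.$$

Assign each allowed $p'$ to the rectangle containing it that has the largest indices. Each rectangle receives a fraction at most $Ce^{-n}$ of the allowed pairs. For these pairs,
$$\Lambda_{p'}(X^+)=e^{(H_p,H_{p'})/4}\Lambda_{p'}(Y)\le Ce^{gn/2}\Lambda_{p'}(Y).$$

Choose $0<\epsilon<1-g/4$. Let $\Omega$ be the event that $(\bar H,Y)/2\le\epsilon n+K$ for all rectangles. By Gaussian tail bounds, $\Pr(\Omega)\ge0.9$ for a large constant $K$. Combining the estimates,
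$$E[\Lambda(X^+);\Omega]\le Ce^K\sum_{i,i'}e^{-(1-g/4-\epsilon)(i+i')}\le C .$$
So $\Lambda(X^+)\le K'$ with probability at least $3/4$, for some constant $K'$. By symmetry the same holds for $X^-$ and its density. On the intersection of the two events, which has probability at least $1/2$, both laws are at most $K'$ times the standard Gaussian law.

Now take the summand of $\alpha$ in $\mathcal H_L$, normalized to vanish at infinity. Let $Z_L$ be its value at $0$, and let $\mathcal D_L$ be its values modulo $1$ at the sampling times. We have found a measure of mass at least $1/2K'$ that lies below the law of $(\mathcal D_L,Z_L)$, and that still does so after $Z_L$ is shifted by $1$.

Conditioning on $\mathcal D_L$, the law of $Z_L$ therefore dominates the average of some measure and its unit translate. The mass $s$ of this measure satisfies $Es\ge1/2K'$. Consequently
$$\mathrm{Var}(Z_L|\mathcal D_L)\ge s/4,\qquad\big|E[e(Z_L/M)|\mathcal D_L]\big|\le1-s\big(1-\cos(\pi/M)\big).$$

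*All scales.* Use every large scale $L\le T/3$ that has enough allowed pairs. Reveal the uniform constant, each $\mathcal D_L$, and the summand orthogonal to all these $\mathcal H_L$. This information determines the data. Given it, $\Delta_T$ is a known quantity minus $\sum_LZ_L$, and the $Z_L$ are independent. Their variances add and their characteristic functions multiply. There are of order $\log T$ scales, each usable independently with probability at least $1/2$, so Theorem 1(b) follows. ∎

### 2.5 g > 2: Partial learning

We prove Theorem 1(c). Let $J_-=[0,L]$ and $J_+=[2L,3L]$, and let $\alpha(\xi_L)$ be the mean over $J_+$ minus the mean over $J_-$. Define the statistic
$$U=L^{2/g-2}\,\mathrm{Im}(Y_+\overline{Y_-}),\qquad Y_\pm=\sum_{t_i\in J_\pm}f_1(x_i).$$

By (2), $e^{-2\pi^2R_0(t)}$ is of order $(1+|t|)^{-2/g}$. Also by (2), for $s\in J_+$, $t\in J_-$ and large $L$, the covariance of $\alpha(s)-\alpha(t)$ with $\alpha(\xi_L)$ is at least $c$. Gaussian integration by parts then gives $E[U\alpha(\xi_L)]\ge c$.

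In the second moment, the factors linking $J_+$ to $J_-$ cancel up to constants. So for $s,s'\in J_+$ and $t,t'\in J_-$,
$$E\,e\big(\alpha(s)-\alpha(s')-\alpha(t)+\alpha(t')\big)\le C(1+|s-s'|)^{-2/g}(1+|t-t'|)^{-2/g}.$$
Terms with a repeated measurement obey the same bound, because $f_1$ is bounded and $\alpha(s)$ modulo $1$ is independent of all increments. Since $g>2$,
$$EU^2\le CL^{4/g-4}(L^{2-2/g}+L)^2\le C .$$
By Cauchy–Schwarz, the conditional expectation of $\alpha(\xi_L)$ given the data has variance at least $c$ for all large $L$.

The estimate $E[\Delta_t|\text{data}]$ and its error are orthogonal processes with stationary increments. So the estimate has a spectral density $S_1\le S$, and we have shown that $\int|\hat\xi_L|^2S_1\,d\omega\ge c$. Use $|\hat\xi_L(\omega)|\le C\min(|\omega L|,1/|\omega L|)$ and integrate against $dL/L$ up to $T$. This gives
$$\int_{1/T}^1S_1\,d\omega\ge c\log T-C .$$

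The frequencies in $[1/T,1]$ with $\omega T$ within $\delta$ of $2\pi\mathbb Z$ contribute at most $C\delta\log T$, since $S_1\le S$. Taking $\delta$ small, we obtain
$$R_0(T)-R(T)=\int\frac{d\omega}{2\pi}\,2(1-\cos\omega T)\,S_1(\omega)\ge c\log T$$
for large $T$. ∎

### 2.6 g < 2: No learning from rare data

We prove Theorem 1(d), again giving the observer the exact values modulo $1$. We repeatedly replace noise by erasure, as in information percolation [21]. The replacements act on isolated clusters of growing size, as in [22].

*Noise versus erasure.* Suppose that we estimate $U$ from other data $Z$ and from $Y=X+\zeta$ modulo $1$. Here $\zeta$ is a Gaussian of large variance $\sigma^2$, independent of $(U,X,Z)$. Its density modulo $1$ is within $\beta=Ce^{-2\pi^2\sigma^2}\le\frac12$ of $1$.

Let $\phi=E[U|X,Z]-E[U|Z]$. Bayes' rule gives $|E[\phi|Y,Z]|\le2\beta E[|\phi|\,|Z]$. Hence, for $4\beta^2\le\chi\le1$,
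$$E\,\mathrm{Var}(U|Y,Z)\ge(1-\chi)\,E\,\mathrm{Var}(U|Z)+\chi\,E\,\mathrm{Var}(U|X,Z). \tag{14}$$
Thus $Y$ is no more useful than seeing $X\in\mathbb R/\mathbb Z$ with probability $\chi$ and nothing otherwise.

*Thinning the samples.* Let $b$ be a large integer, $\ell_k=mb^k$ and $\chi=C_1b^{-2/g}$, where $C_1$ is a large constant depending only on $g$. Since $g<2$, we can arrange that $b\chi\le1/4$.

We construct decreasing sets $\mathcal A_k$ of sampling times, starting with all of them, together with a family of half-discs centered on the real axis. At step $k$, an *island* is a nonempty subset of $\mathcal A_k$ that has diameter at most $15\ell_k$ and lies at distance more than $\ell_{k+1}$ from the rest of $\mathcal A_k$.

Let $x$ be the leftmost point of an island. Call a radius $r\in[20\ell_k,\ell_{k+1}/3]$ *blocked* if $x+r$ or $x-r$ lies in an earlier disc. If the blocked radii have $dr/r$ measure at most $1$, we *treat* the island. This means that we create the disc of radius $\ell_{k+1}/3$ about $x$, and delete the island with probability $1-\chi$, using an independent coin attached to $x$. The points not deleted form $\mathcal A_{k+1}$.

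Before step $k$, the state at a point depends only on the samples and coins within distance $3\ell_k$. Let $p_k$ be the probability that $\mathcal A_k$ meets a given interval $J$ of length $\ell_k$. The earlier discs cover a fraction $d\le b\sum_{j<k}p_j$ of the line.

If a point of $\mathcal A_k\cap J$ survives step $k$, then one of three things happens.

1. Another point of $\mathcal A_k$ lies at a distance between $7\ell_k$ and $2\ell_{k+1}$ from $J$. This has probability at most $4bp_k$.
2. The point belongs to an island that is not treated. Then $2\int dt/\mathrm{dist}(t,J)>1$, where the integral runs over covered points at distances between $7\ell_k$ and $\ell_{k+1}$ from $J$. By Markov's inequality this has probability at most $4d\log b$.
3. The coin keeps the island.

The events bounded in the first two cases are independent of $\mathcal A_k\cap J$. Therefore
$$p_{k+1}\le bp_k\,(4bp_k+4d\log b+\chi).$$
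We have $p_0\le\rho m$. If this is small enough, induction gives $p_k\le2^{-k}p_0$, and all the discs together cover less than half of the line.

*Thinning does not hurt the observer.* Let $\mathcal K_k\subset\mathcal H$ consist of the functions that are constant on each disc created before step $k$. Fix a bounded window. Let $r_k^2$ be the optimal mean square error for $\Delta_T$ when the increments of the signal are those of the summand in $\mathcal K_k$, and the signal is observed at the points of $\mathcal A_k$ in the window. This error is averaged over the construction.

For each island treated at step $k$, let $A\ge\log b-C$ be the $dr/r$ measure of its unblocked radii. Let $h$ be the radial function about $x$ that falls from $1$ to $0$, with slope $-1/Ar$ on the unblocked radii and slope $0$ elsewhere. Then
$$h\in\mathcal K_k,\qquad h\perp\mathcal K_{k+1},\qquad 2\pi^2g/A\le\|h\|^2\le2\pi^2g/A+1/A^2 .$$
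The functions $h$ of different islands have disjoint supports.

Reveal everything orthogonal to $\mathcal K_{k+1}$ and to these functions. All the samples in a treated island now report the same number. It is the value on the new disc of the signal in $\mathcal K_{k+1}$, plus an independent Gaussian of variance
$$\|h\|^{-2}\ge\frac{\log b}{2\pi^2g}-C .$$
This Gaussian enters no other sample. So (14) applies to one island after another, with our choice of $\chi$ and with $U$ the part of $\Delta_T$ that comes from $\mathcal K_{k+1}$.

The functions $h$ contribute to $\Delta_T$ only if $0$ or $T$ lies in a new disc. That contribution has mean square at most $Cp_k$, with $C$ depending on $b$ and $g$. The triangle inequality gives $r_k\ge r_{k+1}-C\sqrt{p_k}$.

Almost surely the window eventually contains no points of $\mathcal A_k$. Let $k\to\infty$, and then enlarge the window to the whole line. We obtain
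$$\sqrt{R(T)}\ge\sqrt{E\,v_T}-C, \tag{15}$$
where $v_T$ is the variance of $\Delta_T$ for the summand in $\mathcal K_\infty=\bigcap\mathcal K_k$, with no data at all.

*The discs cost little variance.* Consider the annulus $r<|z|<2r$. Let $u_0(|z|)$ fall from $1$ to $0$ across it, linearly in $\log|z|$. Its squared norm is $2\pi^2g/\log2+o(1)$ as $r\to\infty$. Define $u_\pm$ in the same way, but using only the radii $s$ for which $\pm s$ is uncovered. The covered set is stationary and ergodic. So, in probability, $\sup|u_\pm-u_0|\to0$ and the slopes of $u_\pm$ are $O(1/r)$.

Fix $\epsilon>0$. Let $H$ equal $u_\pm$ within angle $\epsilon$ of the two half-axes and $u_0$ beyond angle $2\epsilon$, with linear interpolation in the angle between. Since $\sum p_k<\infty$, with probability tending to one every disc that meets the annulus has radius below $\epsilon r/10$. On that event $H\in\mathcal K_\infty$. Moreover, with probability tending to one,
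$$\|H\|^2\le2\pi^2g/\log2+C\epsilon .$$

Use the dyadic annuli around both $0$ and $T$, out to radius $T/2$. There are $2\log_2T+O(1)$ of them, and their functions $H$ are orthogonal. Each has $|H(T)-H(0)|=1$, so Bessel's inequality gives $v_T\ge\sum\|H\|^{-2}$, summed over those $H$ that lie in $\mathcal K_\infty$. As $\epsilon$ is arbitrary,
$$E\,v_T\ge(1-o(1))\frac{\log T}{\pi^2g}.$$
Together with (2), (15) and $R\le R_0$, this proves Theorem 1(d). ∎

## 3 Discussion

For a $1/f$ signal sampled at Poisson times with two visible harmonics, certainty does appear at a phase transition, as proposed in [2]. The transition is at $g=4$, four times the value predicted for the averaged problem with a constant true parameter. Above it, arbitrarily poor data keep the error bounded for all time. Below it, noiseless samples at any finite rate cannot do so.

Between $g=2$ and $g=4$ the observer learns a positive fraction of the slow variation, and a positive fraction remains unknown. In the language of Luttinger liquids this is the range $1/4<K<1/2$. The measurements in [11,12] are spread continuously in space, so our theorem does not cover them literally. If the two protocols have the same large-scale behavior, then the strong-measurement fixed point is not reached anywhere in this range.

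Several questions remain open:

- We do not determine the behavior at $g=4$, or whether a positive fraction is learned at $g=2$.
- We expect part (d) of Theorem 1 to hold at every sampling rate, but prove it only for small $\rho m$.
- We do not know whether $R(T)/R_0(T)$ has a limit in the intermediate phase, or whether that limit depends on $g$ alone.

### References

[1] W. Bialek and M. DeWeese, Phys. Rev. Lett. **74**, 3077 (1995)

[2] G. S. Atwal and W. Bialek, *Ambiguous model learning made unambiguous with 1/f priors*, Advances in Neural Information Processing Systems **16** (2003)

[3] A. O. Caldeira and A. J. Leggett, Phys. Rev. Lett. **46**, 211 (1981)

[4] A. Schmid, Phys. Rev. Lett. **51**, 1506 (1983)

[5] M. P. A. Fisher and W. Zwerger, Phys. Rev. B **32**, 6190 (1985)

[6] N. Paris, O. Bouverot-Dupuis and C. Mora, arXiv:2611.14637

[7] C. Garban and A. Sepúlveda, arXiv:2002.12284

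[8] J. Aru and J. Junnila, arXiv:2006.05917

[9] J. Fröhlich and B. Zegarlinski, J. Stat. Phys. **63**, 455 (1991)

[10] C. Garban, arXiv:2312.04536

[11] S. J. Garratt, Z. Weinstein and E. Altman, Phys. Rev. X **13**, 021026 (2023)

[12] K. Khanna, S. Murciano and R. Vasseur, arXiv:2608.05289

[13] R. A. Patil and A. W. W. Ludwig, arXiv:2507.07959

[14] J. Ginibre, Commun. Math. Phys. **16**, 310 (1970)

[15] J. Fröhlich and Y. M. Park, Commun. Math. Phys. **59**, 235 (1978)

[16] A. Messager, S. Miracle-Solé and C. Pfister, Commun. Math. Phys. **58**, 19 (1978)

[17] O. Regev and N. Stephens-Davidowitz, arXiv:1502.04796

[18] N. Ishibashi, Mod. Phys. Lett. A **4**, 251 (1989)

[19] V. G. Kac and A. K. Raina, *Bombay Lectures on Highest Weight Representations of Infinite Dimensional Lie Algebras* (World Scientific, 1987)

[20] N. Berestycki, Electron. Commun. Probab. **22**, no. 27 (2017)

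[21] Y. Polyanskiy and Y. Wu, *Application of the information-percolation method to reconstruction problems on graphs*, Math. Stat. Learn. **2**, 1 (2020)

[22] P. Gács, J. Comput. Syst. Sci. **32**, 15 (1986)
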